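# Smooth k-Means Need Not Converge: The Limit Sets of Soft Center-Based Clustering Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smooth k-means algorithm (SKM) of Teboulle (2007) is specified by a nonlinear mean and a distance-like function. When the mean is convex and the distance is separable, every limit point of the iterates is stationary. We show that in this generality the conclusion cannot be strengthened to convergence and the convexity hypothesis cannot be weakened, already for two equally weighted centers. First, we construct a $C^\infty$ convex mean for which SKM, with the squared Euclidean distance and four points on the real line, has a segment of limit points for an open set of starting points. Second, for every $C^\infty$ convex mean in Teboulle's class, including those of deterministic annealing and fuzzy k-means, every nonempty compact connected subset of a Euclidean space is homeomorphic to a limit set of SKM for a suitable $C^\infty$ separable distance. The induced partition may also change forever. Third, every nonconvex mean whose generator is $C^3$, with positive first and second derivatives, gives an attracting cycle of nonstationary points for a suitable separable distance.

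**Keywords:** clustering, smooth k-means, nonlinear means, distance-like functions, deterministic annealing, fixed point methods, limit sets

## 1. Introduction

Center-based clustering represents a data set by a few centers and charges each data point for its distance to the nearest one. Soft clustering methods replace this smallest distance by a smooth average of the distances to all centers. Teboulle (2007) showed that many such methods are instances of one fixed point scheme, the smooth k-means algorithm (**SKM**). The scheme depends on a couple $(h,d)$, where $h$ generates a nonlinear mean and $d$ is a distance-like function. Particular choices of $h$ give deterministic annealing (Rose et al., 1990), fuzzy k-means (Bezdek, 1981), and the steps of the later power k-means method (Xu and Lange, 2019).

### 1.1 Motivation

The convergence theorem for this scheme (Teboulle, 2007, Theorem 16) assumes that $h$ belongs to a class $\mathcal H$ of generators of convex means. It states that the objective decreases and that, for separable $d$, the iterates are bounded and all their limit points are stationary. Two questions remain. Do the centers converge, or at least the partition they induce? And is the class $\mathcal H$ needed by the algorithm, or only by the proof?

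Later work gives a positive answer to the first question under additional hypotheses. Descent methods converge on analytic objectives (Absil et al., 2005), and more generally under the Kurdyka–Łojasiewicz inequality (Attouch et al., 2013). This theory has been applied to majorization-minimization by Bolte and Pauwels (2016), and to mean shift by Yamasaki and Tanaka (2023). On the line, mean shift is known to converge without analyticity (Aliyari Ghassabeh, 2013).

In the negative direction, it is classical that steepest descent can follow an endless winding valley of a $C^\infty$ function (Curry, 1944; Palis and de Melo, 1982; Absil et al., 2005). Boyles (1983) gave a nonconvergent generalized EM sequence, and Bolte and Pauwels (2022) gave convex counterexamples for several other methods. These constructions choose a function of several variables freely. A clustering objective is much more rigid: it is a finite superposition of functions of one variable, and membership in $\mathcal H$ is a fourth order differential inequality on one of them. To our knowledge, earlier work does not decide whether this rigidity forces convergence.

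### 1.2 Main Contributions

We prove three results. Each concerns two equally weighted centers and equally weighted data, and holds for a nonempty open set of starting points.

(a) For a suitable $C^\infty$ function $h\in\mathcal H$, **SKM** fails to converge with the squared Euclidean distance and four points on the line (Theorem 8). The dimension and the number of centers are the smallest possible.

(b) No $C^\infty$ function $h\in\mathcal H$ ensures convergence for all separable distances. In fact, for each such $h$, every continuum in $\mathbb R^N$ occurs up to homeomorphism as a limit set in dimension at most $N+2$. Moreover, $2^N$ different partitions of at most $4N+8$ points can each recur infinitely often (Theorem 9).

(c) The class $\mathcal H$ cannot be enlarged. For every $C^3$ generator with $h',h''>0$ outside it, some separable distance produces an attracting cycle (Theorem 10).

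The smoothness in (a) and (b) cannot be raised to analyticity (Remark 4). The distances in (b) and (c) satisfy the hypotheses of Teboulle's theorem, but we do not claim that they are Bregman or $\varphi$-divergences.

Section 2 describes the algorithm. Section 3 combines the classical winding valley with the length estimate of Łojasiewicz to steer a descent method along a prescribed curve. The main work is to realize such valleys as clustering objectives, which is done in Sections 4 and 5. Section 6 treats nonconvex means.

**Notations.** Smooth means $C^\infty$. A *continuum* is a nonempty compact connected set, and the *limit set* of a sequence is the set of its limit points. We write $\mathbf x=(x^1,x^2)$ for a pair of centers in $\mathbb R^n$, and $a^1,\dots,a^m$ for the data.

## 2. The Smooth k-Means Algorithm with Two Centers

Throughout, each center has weight $1/2$ and each data point has weight $1/m$. We set the smoothing parameter $s$ equal to $1$, since any fixed $s>0$ is absorbed by replacing $h$ with $h(\cdot/s)$.

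### 2.1 Convex Nonlinear Means

Let $h$ be $C^3$ on $(-\infty,0)$ with $h'>0$ and $h''>0$. For positive arguments, define

$$g(t)=h(-t),\qquad R(t)=-\frac{g'(t)}{g''(t)},\qquad M(t_1,t_2)=g^{-1}\Big(\frac{g(t_1)+g(t_2)}2\Big).$$

The nonlinear mean generated by $h$ is $G_h(z)=-M(-z)$. The condition $h\in\mathcal H$ says that the positive function $R$ is concave on $(0,\infty)$. The partial derivatives $M_l=g'(t_l)/(2g'(M))$ are positive.

The next criterion is due to Ben-Tal and Teboulle (1986). We include a proof because we need its necessity part for fixed equal weights.

**Lemma 1** *The function $M$ is concave if and only if $R$ is concave. In either case, $\nabla^2M(t,t)\preceq0$ for all $t>0$.*

**Proof.** Differentiating the definition of $M$ twice gives

$$w^T\nabla^2M\,w=\frac{(M_1w_1+M_2w_2)^2}{R(M)}-\sum_{l=1}^2\frac{M_lw_l^2}{R(t_l)}.$$

By the Cauchy–Schwarz inequality, with equality at $w_l=R(t_l)$, this form is nonpositive if and only if $\sum_lM_lR(t_l)\le R(M)$. Equality holds when $t_1=t_2$.

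Define $H$ by $H(g(t))=-g'(t)R(t)$. The last inequality, for all $t_1,t_2$, is the midpoint concavity of $H$. Since $H'(g(t))=1-R'(t)$ and $g$ decreases, $H$ is concave if and only if $R$ is. ■

### 2.2 Separable Distance-Like Functions

Call a smooth function on $\mathbb R$ *admissible* if its second derivative is positive and it attains the minimum value $0$. A *smooth separable distance* is a function

$$d(x,a)=\sum_{j=1}^n\theta(x_j,a_j),$$

where $\theta$ is smooth on $\mathbb R^2$ and each $\theta(\cdot,a)$ is admissible with minimizer $a$. Such a function satisfies Definition 1 and condition (29) of Teboulle (2007) with $S=\mathbb R^n$.

**Lemma 2** *(i) A smooth function on a compact interval, with positive second derivative, has an admissible extension if it is positive with nonvanishing derivative, or if it has an interior minimum equal to $0$.*

*(ii) The minimizer of an admissible function can be moved by any sufficiently small amount through a change confined to a prescribed neighborhood of it.*

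*(iii) If $\theta_1,\dots,\theta_q$ are admissible with distinct minimizers $\alpha_1,\dots,\alpha_q$, there is a smooth separable distance with $\theta(\cdot,\alpha_r)=\theta_r$ for all $r$.*

**Proof.** (i) Extend the derivative smoothly with positive slope. In the first case it must cross zero outside the interval. The area between its graph and the axis up to that crossing can be any positive number, and we choose it to make the minimum $0$.

(ii) Compose with $x\mapsto x-\varepsilon\chi(x)$, where $\chi$ is a cutoff equal to $1$ near the minimizer.

(iii) Take cutoffs $0\le\chi_r\le1$ with disjoint supports and $\chi_r(\alpha_r)=1$, and set

$$\theta(x,a)=\sum_r\chi_r(a)\theta_r(x-a+\alpha_r)+\Big(1-\sum_r\chi_r(a)\Big)(x-a)^2.\qquad■$$

### 2.3 The Algorithm and Its Descent Properties

Write $d^i(\mathbf x)=(d(x^1,a^i),d(x^2,a^i))$. The objective and its surrogate are

$$F(\mathbf x)=\frac1m\sum_iM(d^i(\mathbf x)),\qquad A(\mathbf y,\mathbf x)=\frac1m\sum_{i,l}M_l(d^i(\mathbf x))\,d(y^l,a^i).$$

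The algorithm **SKM** iterates the map $T(\mathbf x)=\operatorname{argmin}_{\mathbf y}A(\mathbf y,\mathbf x)$.

**Lemma 3** *Let $h\in\mathcal H$ and let $d$ be a smooth separable distance. On any compact set on which no center equals a data point, there is $c>0$ such that*

$$c\|\nabla F(\mathbf x)\|\le\|T(\mathbf x)-\mathbf x\|\le c^{-1}\|\nabla F(\mathbf x)\|,\qquad F(\mathbf x)-F(T(\mathbf x))\ge c\|\nabla F(\mathbf x)\|\,\|T(\mathbf x)-\mathbf x\|.\tag{1}$$

**Proof.** Both centers of $T(\mathbf x)$ lie in the smallest coordinate box containing the data. Take a ball containing the given compact set and its image. On this ball, the Hessian of $A(\cdot,\mathbf x)$ lies between two positive multiples of $I$, uniformly in $\mathbf x$. The gradient of $A(\cdot,\mathbf x)$ equals $\nabla F(\mathbf x)$ at $\mathbf x$ and vanishes at $T(\mathbf x)$. This gives the first two inequalities.

Concavity of $M$ gives $F(\mathbf x)-F(T(\mathbf x))\ge A(\mathbf x,\mathbf x)-A(T(\mathbf x),\mathbf x)$. The right side is at least a positive constant times $\|T(\mathbf x)-\mathbf x\|^2$, which gives the third. ■

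**Remark 4** Consider an orbit whose centers stay bounded away from the data points. It is bounded, and by (1) its steps tend to zero. Its limit set is therefore a continuum (Ostrowski, 1966). If $h$ and $d$ are analytic, then (1) and the Łojasiewicz argument of Absil et al. (2005) show that this continuum is a point.

## 3. Steering a Descent Method

This section uses only the inequalities (1). Near a compact set of stationary points the steps are small, so there (1) is preserved, with another constant, by any smooth change of coordinates.

### 3.1 Narrow Valleys

**Lemma 5** *Let $\xi:(0,1]\to\mathbb R^p$ be smooth and bounded, and let $K$ be its set of cluster points as $z\downarrow0$. Let $F(y,z)$ be smooth, and let $T$ satisfy (1), in a neighborhood of $K\times\{0\}$. Suppose that for small $z>0$,*

$$F(\xi(z),z)=G(z),\qquad\nabla_yF(\xi(z),z)=0,\qquad\nabla_y^2F(\xi(z),z)\succeq\eta(z)I,$$

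*where $\eta$ is increasing, $\eta,G,G'$ are positive, and*

$$\eta(z)\le z,\qquad\eta(z)\|\xi'(z)\|\le1,\qquad G(z)+G'(z)\le\eta(z/2)^{11}.\tag{2}$$

*Then all orbits of $T$ starting in some nonempty open set have limit set $K\times\{0\}$.*

**Proof.** For small $\bar z>0$, consider the tube

$$V=\{(y,z):0<z<\bar z,\ \|y-\xi(z)\|\le\eta(z)^2\}.$$

The third derivatives of $F$ are bounded near $K\times\{0\}$, so $\nabla^2_yF\succeq\frac12\eta(z)I$ on $V$. Hence, on $V$,

$$F-G(z)\ge\tfrac14\eta(z)\|y-\xi(z)\|^2,\qquad\|\nabla F\|^2\ge\eta(z)\,(F-G(z)).\tag{3}$$

Write $\omega_t=(y_t,z_t)$ for an orbit and $F_t=F(\omega_t)$. Start at any interior point of $V$ with $F_0<2G(z_0)<G(\bar z/2)$. These points form a nonempty open set. As long as the orbit stays in $V$, we have $G(z_t)\le F_t\le F_0$, and so $z_t<\bar z/2$. Below, $C$ and $C_1$ denote constants independent of $\bar z$ and of the orbit.

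Call an index $\tau$ *low* if $\omega_0,\dots,\omega_\tau\in V$ and $F_\tau\le2G(z_\tau)$. The index $0$ is low. Fix a low index $\tau$ and put $\varepsilon=\eta(z_\tau/2)$. The gradient of $F$ at $(\xi(z),z)$ is $(0,G'(z))$, so (2) and (3) give

$$F_\tau\le2\varepsilon^{11},\qquad\|y_\tau-\xi(z_\tau)\|\le2\varepsilon^5,\qquad\|\nabla F(\omega_\tau)\|\le C\varepsilon^5.$$

Let $B_\tau$ be the ball of radius $\varepsilon^4$ about $\omega_\tau$. On this ball we have $|z-z_\tau|\le z_\tau/2$, $\eta(z)\ge\varepsilon$ and $\|\xi'(z)\|\le1/\varepsilon$. Thus $\|y-\xi(z)\|\le2\varepsilon^5+\varepsilon^4+\varepsilon^3\le\varepsilon^2$ there, and $B_\tau\subset V$.

We claim that $\|\omega_t-\omega_\tau\|\le C_1\varepsilon^5$ from time $\tau$ up to and including the next low index, and forever if there is none. Suppose that this holds up to time $t$ and that no index in $(\tau,t]$ is low. Since $\nabla F$ is Lipschitz, (1) shows that the next step is $O(\varepsilon^5)$. Hence $\omega_{t+1}\in B_\tau$ if $\bar z$ is small enough, and $F_{t+1}>0$.

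For $\tau<i\le t$ we have $F_i>2G(z_i)$, so $\|\nabla F(\omega_i)\|^2\ge\varepsilon F_i/2$ by (3). By (1),

$$\|\omega_{i+1}-\omega_i\|\le C\varepsilon^{-1/2}\big(\sqrt{F_i}-\sqrt{F_{i+1}}\big).$$

These steps add up to at most $C\varepsilon^{-1/2}\sqrt{F_\tau}\le C\varepsilon^5$. The step from $\omega_\tau$ is also at most $C\varepsilon^5$. Neither constant depends on $C_1$, so the claim follows by induction once $C_1$ is large enough.

The orbit therefore stays in $V$. By (1), $\sum_t\|\nabla F(\omega_t)\|^2<\infty$, so its limit points are stationary. There is no stationary point in $V$, because $\nabla_yF=0$ forces $y=\xi(z)$, where $\partial_zF=G'(z)>0$. Hence $z_t\to0$ and $\|y_t-\xi(z_t)\|\to0$, and all limit points lie in $K\times\{0\}$.

It also follows that there are infinitely many low indices, with $\varepsilon\to0$. Consecutive iterates lie in a common ball $B_\tau$, so $\xi$ varies by at most $2\varepsilon^3$ between $z_t$ and $z_{t+1}$. Every $z\in(0,z_0)$ lies between two consecutive values $z_t,z_{t+1}$, with $t\to\infty$ as $z\to0$. Thus every point of $K\times\{0\}$ is a limit point. ■

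### 3.2 From a Flat Set of Minimizers to a Valley

In a clustering objective we can only perturb functions of one variable. The next result shows that this is enough, provided there is a manifold of minimizers to start from.

**Proposition 6** *Let $\Phi(v,z,w;\lambda)$ be smooth near the origin of $\mathbb R^N\times\mathbb R\times\mathbb R^q\times\mathbb R^{2N+1}$, where $q\ge0$. Assume that on the set $\{w=0,\lambda=0\}$:*

*(a) $\Phi=0$, $\nabla_w\Phi=0$ and $\nabla_w^2\Phi\succ0$;*

*(b) the partial derivatives of $\Phi$ with respect to $\lambda$ consist of a function $\phi_0(z)$ with $\phi_0(0)\ne0$ and, for each $j\le N$, two functions $\phi_j(v_j),\tilde\phi_j(v_j)$ with $\phi_j'\tilde\phi_j''-\phi_j''\tilde\phi_j'\neq0$ at $0$.*

*Then for every continuum $\mathcal C\subset\mathbb R^N$ there are $\delta>0$ and a smooth function $\lambda(z)$, vanishing for $z\le0$, with the following property. If $T$ satisfies (1) for $F=\Phi(v,z,w;\lambda(z))$ near $\delta\mathcal C\times\{0\}\times\{0\}$, then this set is the limit set of all orbits starting in some nonempty open set. The function $\lambda$ can be chosen with support arbitrarily close to $0$ and with arbitrarily small $C^4$ norm.*

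**Proof.** By (a) and the implicit function theorem, $\Phi$ has a smooth local minimizer $\hat w(v,z,\lambda)$ in $w$, with $\hat w(v,z,0)=0$. Let $\Psi(v,z,\lambda)$ be the minimum value. At $\lambda=0$ it vanishes, and its $\lambda$-derivatives are the functions in (b). Consequently the map

$$\lambda\mapsto\big(\Psi,\ (\partial_{v_j}\Psi,\ \partial^2_{v_j}\Psi)_{j\le N}\big)$$

has a block triangular, invertible derivative at the origin. There is thus a smooth function $\Lambda(v,z,\alpha,\beta)$, with $\Lambda(v,z,0,0)=0$, such that at $\lambda=\Lambda$,

$$\Psi=\alpha,\qquad\nabla_v\Psi=0,\qquad\partial_{v_j}^2\Psi=\beta\quad(j\le N).$$

By (b), the mixed derivatives $\partial_{v_i}\partial_{v_j}\Psi$, $i\ne j$, vanish at $\lambda=0$ together with their $\lambda$-derivatives. Hence $\nabla_v^2\Psi=\beta I+O(\alpha^2+\beta^2)$ at $\lambda=\Lambda$.

Fix a small $\delta$ and let $I_j=[2^{-j},2^{1-j}]$ for $j\ge1$. The open $\delta/j$-neighborhood of $\delta\mathcal C$ is connected. On $I_j$, let $\xi$ run through a smooth loop in this neighborhood that visits a $\delta/j$-net of $\delta\mathcal C$. Take each loop to be constant, equal to one fixed point of $\delta\mathcal C$, near the ends of $I_j$. Then $\xi$ is smooth and its cluster set is $\delta\mathcal C$.

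Given any positive numbers $\varepsilon_j$, there is a smooth function that vanishes for $z\le0$, has positive derivative for $z>0$, and has $C^j(I_j)$ norm at most $\varepsilon_j$ for every $j$. Indeed, let $\chi(z)=e^{-1/z}$ for $z>0$ and $\chi(z)=0$ otherwise. Take $\sum_{i\ge1}c_i\chi(z-2^{-i})$ with $c_i>0$ decreasing fast enough, noting that only the terms with $i\ge j$ contribute on $I_j$.

Choose first $\eta$ and then $G$ of this kind, so small that (2) holds and

$$\lambda(z)=\Lambda\big(\xi(z),z,G(z),2\eta(z)\big)$$

has $C^j(I_j)$ norm at most $1/j$ for large $j$. This is possible because $\Lambda(v,z,0,0)=0$. All derivatives of $\lambda$ tend to zero as $z\downarrow0$, so $\lambda$ extends smoothly by zero.

Now use $w-\hat w(v,z,\lambda(z))$ as a coordinate in place of $w$, and put $y=(v,w)$. Along the curve $y=(\xi(z),0)$ we have $F=G(z)$ and $\nabla_yF=0$. The Hessian $\nabla_y^2F$ is block diagonal there, and is at least $\eta(z)I$ for small $z$. Lemma 5 applies.

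Finally, the conclusion depends only on $\lambda$ near $0$, so we may multiply $\lambda$ by a cutoff at scale $\rho$. Since $\lambda$ vanishes to infinite order at $0$, the $C^4$ norm of the product tends to zero with $\rho$. ■

## 4. Nonconvergence on the Line with the Squared Euclidean Distance

In this section $d(x,a)=(x-a)^2$, and the only function at our disposal is $h$.

### 4.1 Motivation

Our starting point is the geometric mean model proposed in Example 11 of Teboulle (2007).

**Example 1** Let $g(t)=-\log t$ and take the data $\pm a,\pm b$ with $0<a<b$. For $x^1\in[-b,-a]$ and $x^2\in[a,b]$,

$$F(\mathbf x)=\frac14\sum_i|x^1-a^i|\,|x^2-a^i|=\frac{b^2-a^2}2.$$

So the objective is constant on a rectangle, as Proposition 6 requires. However, $R(t)=t$ is linear, and no nontrivial compactly supported perturbation of $g$ keeps $R$ concave.

We must therefore reproduce the rectangle with $R''<0$ at all squared distances between centers and data. Define $U$ by $g(r^2)=-2\log U(r)$. Then

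$$U\Big(\sqrt{M(r_1^2,r_2^2)}\Big)^2=U(r_1)U(r_2).\tag{4}$$

The product structure of Example 1 survives as long as $U(r)^2$ is affine in $r^2$ near the values of $M$. We will place the short distances, the values of $M$ and the long distances on three different scales.

### 4.2 Two Auxiliary Means

Let $\mathcal G$ be the set of smooth functions $g$ on $(0,\infty)$ with $g'<0<g''$ and $R$ concave. Membership in $\mathcal G$ is a local condition, and is invariant under dilation of the variable. The conditions $g'<0<g''$ and $R''<0$ on a compact interval are open in the $C^4$ topology. Using a cutoff, we can therefore replace $g$, inside such an interval, by any sufficiently $C^4$-close smooth function and remain in $\mathcal G$. We call this a *local correction*.

**Lemma 7** *(i) There are $g_0\in\mathcal G$, extending smoothly across $t=0$, and $\alpha,\delta_0,t_0>0$, such that*

$$U_0(r)=1+r\ \text{ on }[\tfrac35,\tfrac85],\qquad U_0(r)^2=\alpha(r^2+\delta_0)\ \text{ for }r^2\ge t_0.$$

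*On the first range, $R_0''(r^2)<0$.*

*(ii) There are $g_1\in\mathcal G$, $K,\gamma>0$, and $B$ arbitrarily close to $1/2$, such that $R_1''(1)<0$ and*

$$U_1(r)=r\ \text{ for small }r,\qquad U_1(r)=K\big(1-Be^{-\gamma(r-1)}\big)\ \text{ near }r=1.$$

**Proof.** Put $\psi=-1/g'$, so that $R=\psi/\psi'$. The function $R$ determines $\psi$ up to a constant factor. Where $R$ is affine with slope $q>0$, the derivative $\psi'$ is proportional to $R^{(1-q)/q}$. In each case we first construct a concave $R$ with finitely many corners.

(i) On $[1/4,4]$ take $U(r)=1+r$. With $t=r^2$, this gives

$$\psi=t+r,\qquad R=t+\frac t{2r+1},\qquad R'=1+\frac{r+1}{(2r+1)^2},\qquad R''<0.$$

At the left end, $R=3/8$ and $R'=11/8$. Continue $R$ to the left with slope $7/5$, which gives $R(0)=1/40>0$.

At the right end, $R'=28/25$ and $\psi'=5/4$. Continue $R$ with slope $11/10$ until $\psi'$ has decreased to $1$, and with slope $1$ afterwards. On the last piece, $\psi=R=t+\delta_0$ with $\delta_0>0$, so $U^2$ is proportional to $t+\delta_0$.

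(ii) Let $q<1$ be close to $1$. Start with $\psi=R=t$ on an initial interval, and continue $R$ with slope $q$ until $\psi'=2$. By scaling the initial interval, we may assume that this happens at $t=1$. Put

$$E=\frac t\psi=\frac{rU'(r)}{U(r)},\qquad\kappa=\frac{2t}R-1=E-\frac{rU''(r)}{U'(r)}.$$

Since $q\le R(1)\le1$ and $\psi(1)=2R(1)$, the value of $(\kappa,E)$ at $t=1$ tends to $(1,1/2)$ as $q\to1$.

For $r\ge1$, continue $U$ as a multiple of $1-Be^{-\gamma(r-1)}$, where $\gamma=\kappa(1)-E(1)$ and $B=E(1)/\kappa(1)$. This choice makes $E$ and $\kappa$ continuous, hence also $\psi$ and $R$. On the new piece $\kappa=E+\gamma r$, and

$$r\frac{dE}{dr}=E(1-\kappa),\qquad r\frac{d\kappa}{dr}=\kappa(1-E),\qquad R'=\frac{2+\kappa+\kappa E}{(1+\kappa)^2}.$$

At $(\kappa,E)=(1,1/2)$ these formulas give $R'=7/8$ and $r\,dR'/dr=-1/4$. Thus, for $q$ close to $1$, the slope of $R$ drops at $t=1$, we have $R''<0$ on a short interval to the right of $1$, and $B$ is close to $1/2$. Beyond that interval, continue $R$ with slope $1/2$.

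It remains to remove the corners. Near a corner, $R$ is the minimum of two smooth concave functions that cross transversally. In the formula $\min(a,b)=(a+b-|a-b|)/2$, replace the absolute value by a smooth convex function that agrees with it outside a small interval. The resulting function of $(a,b)$ is concave and nondecreasing in each argument. So the new $R$ is smooth and concave, and is unchanged away from the corners.

Normalize $\psi$ to be unchanged for large $t$ in (i), and for small $t$ in (ii). Inside the strictly concave piece, $\psi$ has then been multiplied by a constant arbitrarily close to $1$. A local correction restores the stated form of $U$ up to a constant factor. In (ii), dilate the variable to move an interior point of this piece to $1$. Adding a constant to $g$ gives the stated normalizations. ■

### 4.3 The Counterexample

**Theorem 8** *There are a smooth $h\in\mathcal H$, four points on the real line, and a nonempty open set of starting points from which **SKM** with $d(x,a)=(x-a)^2$ does not converge. The second center converges, while the limit points of the first fill an interval of positive length.*

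**Proof.** We glue the two means of Lemma 7, make the objective constant on a rectangle, and apply Proposition 6.

*Step 1: the mean.* Choose $B$ with $B/(1-B)\in(0.9,1.1)$. For large $L$, define

$$U(r)=U_0(r)\quad(r^2\le t_0+1),\qquad U(r)=\sqrt\alpha\,L\,U_1\Big(\frac{\sqrt{r^2+\delta_0}}L\Big)\quad(r^2\ge t_0).$$

The two formulas agree on the overlap, so the corresponding $g$ belongs to $\mathcal G$.

As a function of $t/L^2$ near $1$, and up to an additive constant, $g$ converges to $g_1$ in $C^4$ as $L\to\infty$. After a local correction we may therefore assume that

$$U(r)=K'\big(1-Be^{-c(r-L)}\big)\quad\text{for }|r-L|\le2,\qquad c=\gamma/L,\quad K'=\sqrt\alpha\,KL.\tag{5}$$

By the implicit function theorem, the equation

$$\frac{\sinh(c\ell)}c=B(1+\ell)\tag{6}$$

has a solution $\ell$ that tends to $B/(1-B)$ as $L\to\infty$. Put $p(v)=(e^{cv}-1)/c$ and $J=[0.1,0.2]$. Since $c\to0$, two further local corrections of $U(r)=1+r$ give

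$$U(\ell\pm v)=e^{\pm c\ell}\big(1+\ell\pm p(v)\big),\qquad v\in J.\tag{7}$$

We have $R''(r^2)<0$ on the ranges in (5) and (7).

*Step 2: the rectangle.* Take the data $-L/2\pm\ell$ and $L/2\pm\ell$. Write $x^1=-L/2+v$ and $x^2=L/2-z$, with $v,z\in J$, and put

$$P_i(v)=U(|x^1-a^i|),\qquad Q_i(z)=U(|x^2-a^i|).$$

Each product $P_iQ_i$ has order $L$. The identity $U(r)^2=\alpha(r^2+\delta_0)$ holds from $r^2=t_0$ up to a constant multiple of $L^2$, and $U$ is increasing. Fix $L$ large. Then (4) gives

$$F=\frac1{4\alpha}\sum_{i=1}^4P_i(v)Q_i(z)-\delta_0.\tag{8}$$

The point $-L/2\mp\ell$ is at distance $\ell\pm v$ from $x^1$ and at distance $L\pm\ell-z$ from $x^2$. By (5) and (7), its product is

$$K'\big(1+\ell\pm p(v)\big)\big(e^{\pm c\ell}-B-Bc\,p(z)\big).$$

The two left points thus contribute a constant plus

$$2K'\big[\sinh(c\ell)\,p(v)-Bc(1+\ell)\,p(z)\big].$$

The two right points contribute the same expression with $v$ and $z$ exchanged. By (6), $F$ is constant on $J\times J$.

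*Step 3: the valley.* We work near $v=1/8$, $z=1/6$. There the eight distances between centers and data are distinct. Local corrections therefore allow us to perturb the eight functions $P_i,Q_i$ independently, and (8) remains valid.

In vector notation, $P=P^0+p(v)P^1$ and $Q=Q^0+p(z)Q^1$, with coefficients in $\mathbb R^4$. Let $Z=\{Q^0,Q^1\}^\perp$, which has dimension at least two. Since $\langle P,Q\rangle$ is a positive constant, we have $P^1\in Z$ and $P^0\notin Z$. Also $P^1\ne0$.

Choose a small $P^2\in Z$ independent of $P^1$, and add $p(v)^2P^2$ to $P$ near $v=1/8$. The objective remains constant, and $P^0,P^1,P^2$ are linearly independent. Choose vectors $e^0,e^1,e^2$ dual to them. Adding $4\alpha\sum_r\lambda_re^r$ to $Q$ then changes $F$ by exactly

$$\Phi=\lambda_0+\lambda_1p(v)+\lambda_2p(v)^2.$$

After moving $(1/8,1/6)$ to the origin, $\Phi$ satisfies the hypotheses of Proposition 6 with $N=1$ and $q=0$, because the determinant in (b) is $2(p')^3\neq0$. Apply the proposition to $\mathcal C=[-1,1]$. The resulting function $\lambda(z)$ is realized by a last local correction of $g$, so $h\in\mathcal H$. Lemma 3 supplies (1), and the limit set is a segment on which $x^2$ is constant. ■

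## 5. Arbitrary Limit Sets for Every Smooth Convex Mean

We now fix the mean and choose the distance. By Remark 4, the limit set of an orbit that stays away from the data is a continuum. The next theorem shows that there is no other topological restriction. It applies in particular to deterministic annealing at a fixed temperature, to fuzzy k-means with any fuzzifier, and to k-harmonic means.

**Theorem 9** *Let $h\in\mathcal H$ be smooth and let $\mathcal C\subset\mathbb R^N$ be a continuum. There are $n\le N+2$, a smooth separable distance on $\mathbb R^n$, $4n$ distinct data points, and $\delta>0$ with the following property. All orbits of **SKM** starting in some nonempty open set have the same limit set, and projection onto the first $N$ coordinates of $x^1$ maps this set homeomorphically onto $\delta\mathcal C$.*

*For $\mathcal C=[-1,1]^N$, at least $2^N$ different nearest-center partitions each occur infinitely often along every such orbit.*

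**Proof.** We construct a manifold of local minimizers on which $x^2=-x^1$. A positive concave function on $(0,\infty)$ is nondecreasing, so there are two cases.

- *Case I:* $R'(\bar t)>0$ for some $\bar t>0$. Put $n=N+2$ and $b=0$.
- *Case II:* $R$ is constant, so that $M(t+x,t-x)=t-R\log\cosh(x/R)$. Put $\bar t=1$ and $n=N+1$. A small $b>0$ will be chosen below.

In both cases let $\kappa=R'(\bar t)/R(\bar t)$.

*Step 1: two scalar functions.* Define

$$\mu(t,x)=\tfrac12M(t+x+b,\,t-x-b)+\tfrac12M(t+x-b,\,t-x+b),$$

which is even in $x$. We claim that there is a smooth even function $p$ near $0$, with $p(0)=p''(0)=0$, such that $\sigma(x):=\mu(\bar t,0)-\mu(\bar t+p(x),x)$ satisfies

$$\mu_t(\bar t+p(x),x)=1+\kappa\sigma(x).\tag{9}$$

In Case II we have $\mu_t=1$ and $\kappa=0$, so we take $p=0$.

In Case I we have $\mu(t,0)=t$ and $\mu_{xx}(t,0)=-1/R(t)$. Equation (9) reads $\mu_t+\kappa\mu=1+\kappa\bar t$. Its left side has $t$-derivative $\kappa\ne0$ at $(\bar t,0)$, so the implicit function theorem gives a unique solution $p$ with $p(0)=0$, which is even. Differentiating twice gives $\kappa p''(0)+R'/R^2-\kappa/R=0$ at $\bar t$, and so $p''(0)=0$.

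In both cases, $\sigma''(0)=1/R(\bar t)$ when $b=0$.

*Step 2: the distances.* Index the data by $i=(j,\epsilon,\epsilon')$, with $j\le n$ and $\epsilon,\epsilon'\in\{\pm1\}$. The distance to the $i$-th point will be modeled on

$$D_i(x)=\bar t+Y(x)+p(x_j)+\epsilon x_j+\epsilon'b\,\beta(x_{N+1}),$$

where

$$Y(x)=\frac1W\Big(\sum_{r=1}^n\sigma(x_r)-\tau\Big),\qquad W=n+\kappa\tau.$$

Here $\beta$ is a smooth odd function that vanishes near $0$ and equals $1$ near a small number $z_*>0$. We take $\tau=2\sigma(z_*)$ in Case I and $\tau=0$ in Case II.

Let $F$ be the objective formed with the functions $D_i$, and write $x^1=c+u$, $x^2=c-u$. Reversing $\epsilon$ and $\epsilon'$ turns $D_i(x)$ into $D_i(-x)$, so $F$ is even in $c$. When $b=0$, its Hessian in $c$ at $c=u=0$ is $I/(WR(\bar t))$, which is positive definite.

Now let $c=0$ and let $u_{N+1}$ be near $z_*$. Taylor's formula in $Y=Y(u)$, together with (9) and $\sum_j\sigma(u_j)=\tau+WY$, gives

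$$\begin{aligned}nF&=\sum_j\mu(\bar t+p(u_j)+Y,u_j)\\&=\sum_j\big[\mu(\bar t,0)-\sigma(u_j)+Y(1+\kappa\sigma(u_j))\big]+\Omega Y^2\\&=n\mu(\bar t,0)-\tau+(\kappa W+\Omega)Y^2,\end{aligned}\tag{10}$$

where

$$\Omega=\sum_j\int_0^1(1-s)\,\mu_{tt}(\bar t+p(u_j)+sY,u_j)\,ds.$$

In Case II, $\kappa W+\Omega$ vanishes identically. In Case I it is positive for small $u$, because $\mu_{tt}(t,0)=0$.

Each $D_i$ is the sum over $r$ of the functions

$$\theta_{ir}(x_r)=\frac{\sigma(x_r)}W+\mathbf 1_{r=j}\Big(\bar t-\frac\tau W+p(x_r)+\epsilon x_r\Big)+\mathbf 1_{r=N+1}\,\epsilon'b\,\beta(x_r).$$

Choose $\rho>0$ so that, for $b=0$ and all small $\tau$, the following hold when all coordinates lie in $[-\rho,\rho]$:

- every $\theta_{ir}$ has positive second derivative;
- those with $r=j$ are positive and have nonvanishing derivative;
- $\nabla^2_cF\succ0$ on $c=0$, and in Case I also $\kappa W+\Omega>0$.

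Next fix a small $z_*\in(0,\rho)$ and the function $\beta$. Finally, in Case II, choose $b\in(0,\rho)$ so small that these properties persist.

The functions $\theta_{ir}$ with $r\ne j$ have minimum $0$ at $0$. By Lemma 2(i), all the $\theta_{ir}$ have admissible extensions. For $r\ne N+1$ only three different functions occur, and their minimizers are negative, zero and positive. For $r=N+1$, use Lemma 2(ii), away from $\pm z_*$, to make the minimizers different from each other and from these three.

Let $a^i_r$ be the minimizer of $\theta_{ir}$. The points $a^i$ are distinct, and Lemma 2(iii) gives a smooth separable distance with $d(x,a^i)=D_i(x)$ for all $x\in[-\rho,\rho]^n$ with $x_{N+1}$ near $\pm z_*$.

*Step 3: the valley.* Take the base point with $c=0$, $u_1=\dots=u_N=b$, and the remaining coordinates of $u$ equal to $z_*$. Near it, use the coordinates

$$v_j=u_j-b\quad(j\le N),\qquad z=x^1_{N+1}-z_*,\qquad w=\begin{cases}(c,Y(u))&\text{in Case I},\\c&\text{in Case II}.\end{cases}$$

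In Case I this is a chart centered at the base point, because $Y=0$ and $\partial Y/\partial u_n=\sigma'(z_*)/W\neq0$ there. By (10) and evenness in $c$, the objective is constant and stationary on $\{w=0\}$. Its Hessian there is positive semidefinite, with kernel equal to the tangent space of $\{w=0\}$. After subtracting a constant, hypothesis (a) of Proposition 6 holds.

Adding a function $\lambda_i(x_{N+1}-z_*)$ with small support to $\theta_{i,N+1}$ changes $D_i(x^1)$ by $\lambda_i(z)$. It leaves $D_i(x^2)$ unchanged, since $x^2_{N+1}$ is near $-z_*$. Regard $\lambda_i$ as a parameter. On $\{w=0,\lambda=0\}$,

$$4n\,\frac{\partial F}{\partial\lambda_i}=M_1\big(\bar t+p(u_j)+\epsilon u_j+\epsilon'b,\ \bar t+p(u_j)-\epsilon u_j-\epsilon'b\big).\tag{11}$$

Here we used $Y=0$ in Case I, and the invariance of $M_1$ under a common shift of its arguments in Case II. For $i=(N+1,1,1)$, expression (11) is a positive function of $z$ alone. For each $j\le N$ we select two more indices.

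In Case I, the indices $(j,\pm1,1)$ give functions $\phi(v_j)$ and $\phi(-v_j)$, with $\phi'(0)=-1/(2R(\bar t))$. By (9), $\phi(v)+\phi(-v)=1+\kappa\sigma(v)$, so $\phi''(0)\ne0$. The determinant in (b) is $2\phi'(0)\phi''(0)\ne0$.

In Case II, the indices $(j,1,\mp1)$ give

$$\tfrac12\big(1-\tanh(v_j/R)\big)\qquad\text{and}\qquad\tfrac12\big(1-\tanh((v_j+2b)/R)\big).$$

At $0$, the first has nonzero first derivative and zero second derivative, while the second has nonzero second derivative. The determinant is again nonzero.

Proposition 6 applies with these $2N+1$ parameters. The perturbations are $C^2$-small and vanish near the minimizers, so the perturbed functions are admissible with the same minimizers. Lemma 2(iii) gives the required distance, and Lemma 3 gives (1). The limit set is $\{v\in\delta\mathcal C,\ z=0,\ w=0\}$, on which $x^1_j=v_j+b$ for $j\le N$. Translating all coordinates of the centers and the data by $-b$, and $\theta$ accordingly, gives the first assertion.

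On the limit set, $D_i(x^1)-D_i(x^2)$ equals $2v_j$ for $i=(j,1,-1)$, $j\le N$, and is positive for $i=(N+1,1,1)$. If $\mathcal C=[-1,1]^N$, the orbit returns infinitely often to every neighborhood of every vertex of $\delta\mathcal C$. Near each vertex some partition recurs infinitely often. Different vertices give different partitions, since they put different subsets of the $N$ points $(j,1,-1)$ in the cluster of $(N+1,1,1)$. ■

## 6. Convexity of the Mean Is Necessary

We turn from the conclusion of the convergence theorem to its hypothesis. Outside $\mathcal H$, both strict descent and stationarity of limit points fail.

**Theorem 10** *Let $h$ be $C^3$ on $(-\infty,0)$ with $h',h''>0$, and suppose that $R$ is not concave on $(0,\infty)$. Then there are a smooth separable distance and four points in $\mathbb R^3$ for which **SKM** has an attracting cycle of period two. Neither point of the cycle is stationary for $F$.*

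**Proof.** By Lemma 1 and symmetry, $\nabla^2M$ has a positive eigenvalue at some $t=(t_1,t_2)$ with $t_1<t_2$. At this point $M_1>M_2$.

For small $\varepsilon>0$, let $p=(p_1,p_2)$ maximize $M(t+p)+M(t-p)$ on the circle $\|p\|=\varepsilon$. Write $M_l^\pm=M_l(t\pm p)$. The Lagrange multiplier rule gives

$$M_l^+-M_l^-=\lambda p_l,\qquad l=1,2.\tag{12}$$

By Taylor's formula, $\lambda$ tends to twice the largest eigenvalue of $\nabla^2M(t)$ as $\varepsilon\to0$. Hence $\lambda>0$ for small $\varepsilon$. Put

$$W=M_1^++M_1^-+M_2^++M_2^-,\qquad y_0=\frac{t_2-t_1}2,\qquad\gamma=\frac{M_1^++M_1^--M_2^+-M_2^-}{Wy_0},$$

so that $0<\gamma y_0<1$. Define

$$\begin{aligned}\theta_0(x)&=\lambda x^2/(2W),\\\theta_\pm(x)&=t_1/2\pm x+\theta_0(x),&&|x|\le\varepsilon,\\\vartheta_\pm(y)&=K\pm y+\gamma y^2/2,&&|y|\le y_0.\end{aligned}$$

The constant $K$ is chosen so that $\vartheta_+(-y_0)=t_1/2-\theta_0(p_1)-\theta_0(p_2)$.

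For small $\varepsilon$, the functions $\theta_\pm$ and $\vartheta_\pm$ are positive with nonvanishing derivative. By Lemma 2, all five functions have admissible extensions with distinct minimizers. There are thus a smooth separable distance and four data points for which the functions $d(\cdot,a^i)$ are

$$\vartheta_+(x_1)+\theta_\pm(x_2)+\theta_0(x_3)\qquad\text{and}\qquad\vartheta_-(x_1)+\theta_0(x_2)+\theta_\pm(x_3).$$

Let $\mathbf x_p$ have centers $x^1=(-y_0,p_1,p_2)$ and $x^2=(y_0,p_2,p_1)$. The first two data points have distance vectors $t\pm p$. The last two have the same vectors with their entries exchanged. By (12), the optimality conditions for the next first center are

$$W\gamma(y_0+x_1)=0,\qquad\lambda(p_1+x_2)=0,\qquad\lambda(p_2+x_3)=0.$$

The second center is treated symmetrically, and so $T(\mathbf x_p)=\mathbf x_{-p}$. The same computation gives $T(\mathbf x_{-p})=\mathbf x_p$. A stationary point $\mathbf x$ of $F$ minimizes the strictly convex function $A(\cdot,\mathbf x)$ and is therefore fixed by $T$. Hence neither point of the cycle is stationary.

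The computation used only the values and slopes of the five functions at finitely many points. Add their minimizers to these points. We may replace the derivative of each function by any smooth function with positive slope that has the same values at these points and the same integrals between consecutive ones. In this way we make the second derivatives at these points as large as we wish, while keeping the cycle.

By implicit differentiation,

$$DT(\mathbf x)=-(\nabla^2_{\mathbf y}A)^{-1}\,\nabla_{\mathbf x}\nabla_{\mathbf y}A,$$

evaluated at $(T(\mathbf x),\mathbf x)$. On the cycle, the second factor is unchanged by the replacement, while the first becomes arbitrarily small. We can thus make $\|DT\|<1$ at both points, and the cycle is attracting. ■

## 7. Concluding Remarks

For two equally weighted centers and general separable distances, these results determine how far the convergence theorem for **SKM** can be improved. Among $C^3$ generators with $h',h''>0$, the class $\mathcal H$ is exactly the class for which it holds. For each smooth generator in this class, every finite-dimensional continuum occurs up to homeomorphism as a limit set, and the partition need not stabilize. Restricting to the squared Euclidean distance does not restore convergence throughout $\mathcal H$, even on the line. A general convergence theorem therefore needs an additional hypothesis, such as analyticity of the couple $(h,d)$.

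Two questions are left open. We do not know whether the distance in Theorem 9 can be chosen to be a Bregman or $\varphi$-divergence. We also do not know exactly which nonconvex means keep the descent property when $d$ is the squared Euclidean distance.
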